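\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ip}{I_{\rm pred}}
\newcommand{\ip}{i_{\rm pred}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{D_{\rm KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Predictive information in absorbing state models\\ with spontaneous death}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive information has been proposed as an order parameter for nonequilibrium transitions, with a logarithmic divergence marking the critical point. We examine this proposal for probabilistic cellular automata on $\Z^d$ with a finite range, a finite alphabet and an absorbing empty state, in which each site is emptied at each step with probability at least $\delta>0$. In every translation invariant steady state, predictive information per site across a fixed time gap equals the density of active sites up to constant factors. The constants do not depend on the distance to a transition, so there is no logarithmic correction. After summation over ages, the same proportionality holds for relaxation from one active site or from a fully active lattice. A steady state carries at most $(d+o(1))\log(1/\delta)$ nats per active site as $\delta\to0$, and the coefficient $d$ is optimal. In contrast, critical directed percolation on a binary tree does have a logarithmic divergence.
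\end{abstract}

\noindent{\bf Keywords:} absorbing states $\cdot$ directed percolation $\cdot$ information theory

\section{Introduction}

Many nonequilibrium systems have a state that can be entered but never left. Epidemics end, populations die out, and turbulent patches decay. The transition between sustained activity and absorption is usually described by the density $\rho$ of active sites, or by the mean number $n(t)$ of active sites produced by a single seed \cite{Hinrichsen}. Both are one-point averages, and neither records how the activity is arranged in space.

Predictive information \cite{BNT}, the mutual information between the past and the future, depends on the whole arrangement. Tchernookov and Nemenman \cite{TN} proposed it as a universal order parameter for nonequilibrium transitions. They considered an aging Markov process $\eta_t$ and separated its past from its future by a gap $s$, so that
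\begin{equation}
\Ip(t|s)=I[\eta_0,\dots,\eta_t\,;\,\eta_{t+s},\eta_{t+s+1},\dots]=I[\eta_t;\eta_{t+s}].
\label{eq:def}
\end{equation}
For a Langevin equation in one variable, at the point where an absorbing state forms, they reported growth proportional to $\log[(t+s)/s]$. They offered that equation as a toy version of more complex systems. What happens in the spatially extended systems themselves? Does predictive information have a critical behavior of its own, or does it reproduce that of the activity?

The difficulty lies in one logarithm. Listing the positions of the active sites bounds the information per site by a multiple of $\rho\log(e/\rho)$. For a seed, it bounds $\Ip$ by a multiple of $1+n(t)\log t$. At a mean-field critical point $n(t)$ tends to a constant, so the second bound leaves room for exactly the divergence reported in Ref.~\cite{TN}. The logarithm also looks plausible in other ways. We will see that it is present in any fixed window that contains the light cone of a site, and that it is present on a tree.

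Earlier work on information near absorbing transitions relies mostly on numerics and scaling arguments. Martiniani, Chaikin and Levine \cite{MCL} located such transitions by compressing configurations. Closest to our question, Harada and Kawashima \cite{HK} computed the second R\'enyi entropy per site of critical directed percolation in one dimension. They found that it decays with an exponent near $0.63$, quite different from the exponent $0.16$ of the density. Spatial mutual information and conditional mutual information were studied in Refs.~\cite{LHK,CG,WLY}. In particular, Ref.~\cite{WLY} obtains an entropy term $\rho\log(1/\rho)$ from a scaling ansatz for particles that disappear only in pairs. We know of no earlier theorem that removes the logarithm from the elementary bounds.

In this paper, we remove it for all probabilistic cellular automata on $\Z^d$ that have a finite range, a finite alphabet, an absorbing empty state, and a death probability bounded below. We assume no monotonicity, no duality, and nothing about the transition. For a fixed gap, predictive information is proportional to the activity in translation invariant steady states (Theorem~\ref{th:steady}). The same is true, after summation over ages, for relaxation from a seed or from a fully active lattice (Theorem~\ref{th:aging}). We also find the largest information per active site in a steady state, to the leading order for rare deaths. The proof stops the dynamics along a random surface in space-time, and compares the cost of doing so with what the stopped history reveals about the surface.

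\section{The model}

Each site $x\in\Z^d$ carries one of $q$ letters. The letter $0$ means that the site is empty, and a site with any other letter is \emph{active}. Distances are measured in the maximum norm, and $B_r(x)$ is the ball of radius $r$. Given the past, the letters $\eta_t(x)$ are independent, and $\eta_t(x)$ has the distribution $p(\,\cdot\,|\,\eta_{t-1}|_{B_R(x)})$. The rule $p$ is the same at all sites and times, and the integer $R\ge1$ is its range. We call the points $(y,t-1)$ with $y\in B_R(x)$ the \emph{parents} of $(x,t)$. Our only assumptions on the rule are
\begin{equation}
p(0\,|\,0,\dots,0)=1,\qquad p(0\,|\,\omega)\ge\delta\quad\text{for all }\omega,
\label{eq:rule}
\end{equation}
where $0<\delta\le1/2$. Examples include site and bond directed percolation in any dimension, the Domany--Kinzel automaton \cite{DK} with both activation probabilities below one, and the Game of Life with random deaths.

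By the first condition, every active point has an active parent. It therefore has a \emph{line of ancestors}, which reaches time zero and moves by at most $R$ per step.

We use natural logarithms and write $S$ for entropy. The gap $s$ is a positive integer. We call the system \emph{finite} if its initial active sites lie in a fixed finite set, and then $n(t)$ is the mean number of active sites. For a translation invariant initial state, we use the densities
\[
\rho(t)=P(\eta_t(0)\ne0),\qquad
\sigma(t)=\lim_{\Lambda}\frac{S[\eta_t|_\Lambda]}{|\Lambda|},\qquad
\ip(t|s)=\lim_{\Lambda}\frac{I[\eta_t|_\Lambda;\eta_{t+s}|_\Lambda]}{|\Lambda|},
\]
where $\Lambda$ runs over growing cubes. The limits exist by subadditivity of entropy. In a steady state we omit $t$.

It is enough to estimate finite systems. Indeed, erase the initial configuration outside $\Lambda$ and run the dynamics with the same random numbers. At any fixed time, the new process agrees with the old one inside $\Lambda$ and is empty outside, except in a boundary layer of fixed width. Its $n(t)$, $S[\eta_t]$ and $\Ip(t|s)$, divided by $|\Lambda|$, thus converge to $\rho(t)$, $\sigma(t)$ and $\ip(t|s)$.

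Besides the chain rule and data processing, we need three standard facts \cite{PW}. For any distribution $P'$ of $Y$,
\begin{equation}
I[X;Y]=\big\langle\KL(P_{Y|X}\|P_Y)\big\rangle\le\big\langle\KL(P_{Y|X}\|P')\big\rangle .
\label{eq:golden}
\end{equation}
For independent $X_1,X_2,\dots$,
\begin{equation}
I[X_1,X_2,\dots;Y]\ge\sum_jI[X_j;Y].
\label{eq:super}
\end{equation}
Finally, for bounded $\psi(X,Y)$, the Donsker--Varadhan inequality states that
\begin{equation}
I[X;Y]\ge\langle\psi\rangle-\log\langle e^\psi\rangle_{\rm ind},
\label{eq:DV}
\end{equation}
where the last average is over the product of the marginals.

\section{Counting occupied boxes}

A configuration can be described by listing its occupied boxes on finer and finer scales. If active sites were scattered independently, each of about $\log(1/\rho)$ scales would have one occupied box per active site. We will show that all scales together have only a bounded number.

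Fix integers $K\ge1$ and $M$, where $\log M\ge3$ and $M\ge10dR\log M$. These conditions hold for all $M\ge M_0(d,R)$. Put
\[
L_k=2^kM^{k+3},\qquad m_k=L_k/M,\qquad k=1,\dots,K.
\]
The \emph{boxes of level $k$} are the lattice cubes $o+L_kz+[0,L_k)^d$, $z\in\Z^d$. They are nested, and their common origin $o$ is a uniformly random lattice point of $[0,L_K)^d$. A set is \emph{occupied} if it contains an active site. Let $N_k(t)$ be the mean number of occupied boxes of level $k$ at time $t$.

If $V(r,t)$ is the mean number of all occupied lattice cubes of side $r$, then $N_k(t)=V(L_k,t)/L_k^d$. We note that
\begin{equation}
V(r,t)/r^d\ \text{ is nonincreasing in }r,\quad\text{so that}\quad n(t)\ge N_1(t)\ge\dots\ge N_K(t).
\label{eq:mono}
\end{equation}
In one dimension this is clear, since a nonempty finite set with consecutive spacings $a_j$ meets $r+\sum_j\min(r,a_j)$ intervals of length $r$. In $d$ dimensions, we apply this fact to one side of the cube at a time.

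\begin{proposition}\label{pr:boxes}
Let $\kappa=\log(1/\delta)/(1-\delta)$ and $C_0=4R(2R+1)^d$. For any finite system obeying Eq.~(\ref{eq:rule}), and any integers $\Delta\ge L_K$ and $T\ge4\Delta$,
\begin{equation}
\sum_{t=4\Delta}^{T}\sum_{k=1}^KN_k(t)\le\frac{(1+C_0/M)\kappa+1}{\log M-2}\,\sum_{t=\Delta}^{T}n(t).
\label{eq:boxes}
\end{equation}
\end{proposition}

The prefactor does not depend on the number of levels. The reason is as follows. Spontaneous deaths can imitate the removal of all activity above a gently sloping surface, at a cost in relative entropy of about $\kappa$ per active site on the surface. A history stopped in this way can reveal no more than this amount about the surface. Yet for a suitable random surface, each occupied box of each level reveals about $\log M$ nats. Building such a function from independent bumps is an idea borrowed from metric entropy estimates \cite{KT} and from lower bounds in nonparametric statistics \cite{Tsybakov}.

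\begin{proof}
\emph{The surface.} We keep $o$ fixed until the last step. Give every box $Q$ of every level an independent digit $U_Q$, uniform on $\{0,\dots,M-1\}$. Let $Q_k(x)$ be the box of level $k$ that contains $x$, and let $r_k(x)$ be the largest integer $r\ge0$ with $B_r(x)\subset Q_k(x)$. Define
\[
g_k(x)=M^kU_{Q_k(x)}\min\{1,r_k(x)/m_k\},\qquad g=\sum_{k=1}^Kg_k .
\]
The function $g_k$ vanishes on the outermost layer of each box. Between neighboring sites it changes by at most $M^{k+1}/m_k=2^{-k}/M$. Hence
\[
0\le g\le M^{K+1},\qquad |g(x)-g(y)|\le|x-y|/M .
\]

Let $F(u)$ equal $0$ for $u\le2\Delta$ and $1$ for $u\ge3\Delta$, and let it be linear in between. Choose a real number $\tau$ with density $F/Z$ on $[0,2T]$, where $Z=\int_0^{2T}F$. The digits, $\tau$ and the process $\eta$ are independent. The surface is
\[
h(x)=\lfloor\tau+g(x)\rfloor\ge2\Delta .
\]
Its values differ by at most $1$ at sites within distance $R$, and by at most $m_k$ inside a box of level $k$. Integration over $\tau$ gives, for integers $u<2T$,
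\begin{equation}
F(u-M^{K+1})\le Z\,P(h(x)=u)\le F(u+1)\le1 .
\label{eq:height}
\end{equation}
We define the \emph{stopped history} $\zeta$ for $0\le t\le T$ by setting $\zeta_t(x)=\eta_t(x)$ if $t\le h(x)$, and $\zeta_t(x)=0$ otherwise. It takes finitely many values. We will bound $I[\tau,U;\zeta]$ from both sides, where $U$ denotes all the digits.

\medskip\noindent
\emph{The cost of stopping.} Let $P^h$ be the law of $\zeta$ for a given surface, and let $P$ be the law of $(\eta_t)_{t\le T}$. If $t\le h(x)$, then every parent $(y,t-1)$ of $(x,t)$ has $t-1\le h(y)$. Thus $\zeta$ follows the original rule at such points, and
\begin{equation}
\log\frac{P^h(\zeta)}{P(\zeta)}=\sum_x\ \sum_{h(x)<t\le T}\log\frac1{p(0\,|\,\zeta_{t-1}|_{B_R(x)})}.
\label{eq:ratio}
\end{equation}
Only points with an active parent in $\zeta$ contribute. By convexity, $\log(1/a)\le\kappa(1-a)$ for $\delta\le a\le1$.

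Call $x$ \emph{flat} if $h$ is constant on $B_R(x)$. For a flat site, only $t=h(x)+1$ can contribute, and the parents of this point are unchanged. The mean of this term, given $h$, is at most $\kappa P(\eta_t(x)\ne0)$. For any other site, only $t=h(x)+1$ and $t=h(x)+2$ can contribute. Each of these terms has mean at most $\kappa\sum_{y\in B_R(x)}P(\eta_{t-1}(y)\ne0)$.

If $x$ is not flat, then $\tau+g(x)$ is within $R/M$ of an integer. Therefore
\[
Z\,P(h(x)=u,\ x\text{ is not flat})\le2R/M .
\]
All times that occur above lie in $[\Delta,T]$. Averaging Eq.~(\ref{eq:ratio}), and using Eqs.~(\ref{eq:golden}) and (\ref{eq:height}), we obtain
\begin{equation}
Z\,I[\tau,U;\zeta]\le Z\big\langle\KL(P^h\|P)\big\rangle\le(1+C_0/M)\,\kappa\sum_{t=\Delta}^Tn(t).
\label{eq:cost}
\end{equation}

\medskip\noindent
\emph{Reading one digit.} Fix a box $Q$ of level $k$ and a site $x_Q\in Q$, and write $m=m_k$. We use the two concentric cubes
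\[
Q'=\{x\in Q:r_k(x)\ge3Rm\},\qquad Q''=\{x\in Q:r_k(x)\ge5Rm\}.
\]
Let $h_k=\lfloor\tau+\sum_{j>k}g_j\rfloor$ be the surface formed by the coarser levels. We have $g_k=M^kU_Q$ on $Q'$, and $0\le\sum_{j<k}g_j\le M^k-M$ everywhere. Hence
\begin{equation}
M^kU_Q\le h(x)-h_k(x)\le M^kU_Q+M^k-M,\qquad x\in Q'.
\label{eq:digit}
\end{equation}
Consider the points $(x,t)$ with $x\in Q'$, $h_k(x)-1\le t\le T$, and $\zeta_t(x)\ne0$. If there are none, put $\hat U_Q=*$. Otherwise, let $\hat U_Q$ be the largest value of
\[
\big\lfloor(t+1-h_k(x))/M^k\big\rfloor
\]
among them. All these points have $t\le h(x)$. By Eq.~(\ref{eq:digit}), each value is at most $U_Q$, and it equals $U_Q$ if $t$ is $h(x)$ or $h(x)-1$. We make two observations.

First, suppose that $Q''$ is occupied in $\eta$ at the time $u=h(x_Q)+m$, and that $u\le T$. Follow a line of ancestors $(y_t,t)$ backwards for $2m$ steps. It stays in $Q'$. The difference $t-h(y_t)$ is nonnegative at the start and nonpositive at the end, and it drops by at most $2$ per step. At some step it equals $0$ or $-1$, and so $\hat U_Q=U_Q$.

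Second, suppose that $\hat U_Q\ne*$. By Eq.~(\ref{eq:digit}) and $M^{k+1}\le m$, the cube $Q'$ is then occupied at some time $t\le T$ with $h(x_Q)-2m\le t\le h(x_Q)+m$. Following the ancestors for at most $3m$ steps, we find that $Q$ is occupied in $\eta$ at the time $h(x_Q)-2m$. This time lies in $[\Delta,T]$.

Since $h$ is independent of $\eta$, the two observations and Eq.~(\ref{eq:height}) give
\begin{align}
Z\,P(\hat U_Q=U_Q)&\ge\sum_{t=\Delta}^TF(t-m-M^{K+1})\,P(Q''\text{ is occupied at }t),\label{eq:hit}\\
Z\,P(\hat U_Q\ne*)&\le\sum_{t=\Delta}^TF(t+2m+1)\,P(Q\text{ is occupied at }t).\label{eq:blank}
\end{align}
Now use Eq.~(\ref{eq:DV}) with $\psi=\log M$ on the event $\hat U_Q=U_Q$, and $\psi=0$ elsewhere. Since $\langle e^\psi\rangle_{\rm ind}=1+(1-1/M)P(\hat U_Q\ne*)$, we get
\begin{equation}
I[U_Q;\hat U_Q]\ge P(\hat U_Q=U_Q)\log M-P(\hat U_Q\ne*).
\label{eq:one}
\end{equation}

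\medskip\noindent
\emph{Adding the digits.} Let $U_k$ denote the digits of level $k$, and $U_{>k}$ those of the coarser levels. For a box of level $k$, the estimate $\hat U_Q$ is a function of $\zeta$, $\tau$ and $U_{>k}$. The chain rule, independence and Eq.~(\ref{eq:super}) give
\begin{equation}
I[\tau,U;\zeta]\ge\sum_kI[U_k;\zeta\,|\,\tau,U_{>k}]=\sum_kI[U_k;\zeta,\tau,U_{>k}]\ge\sum_QI[U_Q;\hat U_Q],
\label{eq:chain}
\end{equation}
where the last sum runs over the boxes of all levels.

We now average over $o$. By Eq.~(\ref{eq:mono}), the mean number of occupied cubes $Q''$ of level $k$ is
\[
V(L_k-10Rm_k,t)/L_k^d\ge(1-10R/M)^dN_k(t).
\]
Our choice of $M$ ensures that $(1-10R/M)^d\log M\ge\log M-1$. Equations~(\ref{eq:hit})--(\ref{eq:chain}) thus show that the average of $Z\,I[\tau,U;\zeta]$ is at least
\[
\sum_{k=1}^K\sum_{t=\Delta}^TN_k(t)\Big[(\log M-1)F(t-m_k-M^{K+1})-F(t+2m_k+1)\Big].
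\]
The two values of $F$ differ by at most $\epsilon_k=(3m_k+1+M^{K+1})/\Delta$, and $\sum_k\epsilon_k\le9m_K/\Delta\le1$. The first value equals $1$ for $t\ge4\Delta$. Since $N_k\le n$, the expression is at least
\[
(\log M-2)\sum_{t=4\Delta}^T\sum_{k=1}^KN_k(t)-\sum_{t=\Delta}^Tn(t).
\]
Comparison with Eq.~(\ref{eq:cost}) proves Eq.~(\ref{eq:boxes}).
\end{proof}

\section{Predictive information for the model}

We begin with a lower bound. For a finite system and every $t\ge1$,
\begin{equation}
\Ip(t|s)\ge c_s\,n(t+s),\qquad c_s=\delta^{v}/v,\quad v=(2Rs+1)^d .
\label{eq:lower}
\end{equation}
To see this, note that the Markov property gives $\Ip(t|s)\ge I[\eta_t;\eta_{t+s}\,|\,\eta_{t-1}]$. Condition on $\eta_{t-1}$, and let $x$ run over one coset of $(2Rs+1)\Z^d$. Let $X_x$ indicate that $B_{Rs}(x)$ is occupied at time $t$, and let $Y_x$ indicate that $x$ is active at time $t+s$. The $X_x$ are independent. The event $X_x=0$ has probability at least $\delta^v$, and it forces $Y_x=0$. Keeping only this event in the equality in Eq.~(\ref{eq:golden}), we find
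\[
I[X_x;Y_x]\ge-\delta^v\log P(Y_x=0)\ge\delta^vP(Y_x=1).
\]
We sum over $x$ using Eq.~(\ref{eq:super}), and average over $\eta_{t-1}$ and over the $v$ cosets. This gives Eq.~(\ref{eq:lower}).

For the upper bound we use $\Ip(t|s)\le S[\eta_t]$. If $A$ is a random subset of a finite set $E$, comparison with the distribution $z^{|A|}/(1+z)^{|E|}$ shows that
\begin{equation}
S[A]\le\langle|A|\rangle\log(1/z)+z|E|,\qquad 0<z\le1 .
\label{eq:subset}
\end{equation}
Suppose that, for every $o$, at most $W$ boxes of level $K$ can be reached by the activity. Fix $o$, and apply Eq.~(\ref{eq:subset}) to the occupied boxes among these. Next, given the occupied boxes of level $k+1$, apply it to the occupied boxes of level $k$ inside them, with parameter $(2M)^{-d}$. Then apply it to the active sites inside the occupied boxes of level $1$, with parameter $L_1^{-d}$. Finally, specify the letters of the active sites. Adding these entropies and averaging over $o$, we obtain
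\begin{equation}
S[\eta_t]\le n(t)\log(qL_1^d)+\big(1+d\log(2M)\big)\sum_{k=1}^KN_k(t)+N_K(t)\log\frac1z+zW .
\label{eq:code}
\end{equation}
We can now state the result for steady states.

\begin{theorem}\label{th:steady}
There is a constant $C_1=C_1(d,R,q)$ such that every translation invariant steady state of every rule obeying Eq.~(\ref{eq:rule}) satisfies
\begin{equation}
c_s\,\rho\ \le\ \ip(s)\ \le\ \sigma\ \le\ \Big[d\log(1/\delta)+C_1\sqrt{\log(1/\delta)}\Big]\rho .
\label{eq:steady}
\end{equation}
Conversely, for every $d$ and all sufficiently small $\delta$, there is such a rule with $R=3$ and $q=2^{d+5}$ that has a translation invariant steady state with $\rho>0$ and
\begin{equation}
\ip(s)\ge\big[d\log(1/\delta)-C_2\log\log(1/\delta)\big]\rho,\qquad C_2=C_2(d,s).
\label{eq:sharp}
\end{equation}
\end{theorem}

\begin{proof}
The lower bound in Eq.~(\ref{eq:steady}) follows from Eq.~(\ref{eq:lower}). For the upper bound, erase the initial state outside a cube $\Lambda$. Take $\Delta=L_K$ and $z=1$, sum Eq.~(\ref{eq:code}) over $4\Delta\le t\le T$, and apply Proposition~\ref{pr:boxes}. For fixed $T$, we can choose $W$ so that $W/|\Lambda|\to L_K^{-d}$. Divide by $T|\Lambda|$, and let $\Lambda$, $T$ and $K$ tend to infinity in this order. The result is
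\[
\sigma\le\left[\log(qL_1^d)+\frac{1+d\log(2M)}{\log M-2}\Big((1+C_0/M)\kappa+1\Big)\right]\rho .
\]
Choose $M=\max\{M_0,\lceil e^{\sqrt\kappa}\rceil\}$. Since $L_1=2M^4$, the first term in the bracket is $O(\sqrt\kappa)$. The second is $[d+O(\kappa^{-1/2})][\kappa+O(1)]$. Equation~(\ref{eq:steady}) follows because $\log2\le\log(1/\delta)\le\kappa\le\log(1/\delta)+1$. The rule that satisfies Eq.~(\ref{eq:sharp}) is constructed in Appendix~A.
\end{proof}

Consider a family of rules that passes through a continuous transition while $d$, $R$, $q$ and $\delta$ stay fixed. By Theorem~\ref{th:steady}, $\ip(s)/\rho$ stays between two positive constants throughout the active phase. If $\rho$ vanishes with an exponent $\beta$, then so do $\ip$ and $\sigma$, and any logarithmic corrections are the same for all three. We do not need to know the exponent, or even that it exists.

A window of fixed size gives a different answer. Use the indicators $X_0,Y_0$ defined above, now without conditioning. The event $Y_0=1$ forces $X_0=1$, and $P(X_0=1)\le v\rho$. Hence
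\[
I[X_0;Y_0]\ge\rho\log\frac{1}{v\rho}.
\]
Every fixed window containing $B_{Rs}(0)$ therefore shows the logarithm as $\rho\to0$. It disappears when the thermodynamic limit is taken first.

We turn to aging, which is the setting of Ref.~\cite{TN}.

\begin{theorem}\label{th:aging}
There is a constant $C=C(d,R,q,\delta)$ with the following property. Start any rule obeying Eq.~(\ref{eq:rule}) from a single active site at the origin. Then, for every $T\ge1$,
\begin{equation}
c_s\sum_{t=1}^Tn(t+s)\ \le\ \sum_{t=1}^T\Ip(t|s)\ \le\ \sum_{t=1}^TS[\eta_t]\ \le\ C\sum_{t=0}^Tn(t).
\label{eq:aging}
\end{equation}
For a translation invariant initial state in which every site is active, the same holds with $\rho$, $\ip$ and $\sigma$ in place of $n$, $\Ip$ and $S$.
\end{theorem}

\begin{proof}
Only the last inequality is left to prove. We let $C$ change from line to line, and take $M=M_0$. Let $\Delta\ge L_1$ be a power of two with $4\Delta\le T$, and put $T_\Delta=\min(8\Delta,T)$. Let $K$ be the largest integer with $L_K\le\Delta$. Then $\Delta<2ML_K$ and $\log\Delta\le CK$.

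Up to the time $T_\Delta$, the activity stays within distance $8R\Delta$ of the seed, so we can take $W\le C$. Choose $z=\Delta^{-2}$ in Eq.~(\ref{eq:code}). By Eq.~(\ref{eq:mono}),
\[
N_K(t)\log(1/z)\le CKN_K(t)\le C\sum_{k=1}^KN_k(t).
\]
Proposition~\ref{pr:boxes} now gives
\begin{equation}
\sum_{t=4\Delta}^{T_\Delta}S[\eta_t]\le C\sum_{t=\Delta}^{T_\Delta}n(t)+\frac C\Delta .
\label{eq:window}
\end{equation}
Sum this over $\Delta$. Each time occurs at most four times on the right. The times missed on the left are smaller than $8L_1$, and their total entropy is bounded by a constant. All additive constants are absorbed by the term $n(0)=1$.

For the fully active state, erase the initial configuration outside $\Lambda$. We can take $W\le(1+o(1))|\Lambda|$, so Eq.~(\ref{eq:window}) holds for the densities. We conclude in the same way, using $\sigma(t)\le\log q$ and $\rho(0)=1$.
\end{proof}

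The rightmost sum in Eq.~(\ref{eq:aging}) exceeds the leftmost one by at most $\sum_{t=0}^sn(t)\le(s+1)v$. Whenever the accumulated activity is large, the accumulated predictive information is thus comparable to it. In particular, if $n(t)\asymp t^\Theta$ with $\Theta>-1$, then
\[
\frac1T\sum_{t=1}^T\Ip(t|s)\asymp T^{\Theta}\qquad(T\to\infty),
\]
where $\asymp$ means equality up to constant factors. For critical directed percolation in one dimension, the numerical value is $\Theta\approx0.314$ \cite{Hinrichsen}. Granting this scaling, an ordinary critical point produces the power-law growth that Ref.~\cite{TN} tentatively associated with exotic transitions.

In high dimensions no scaling assumption is needed. Consider directed bond percolation in which each bond from $(x,t)$ to $(y,t+1)$ with $|x-y|\le R$ is open independently with the same probability. For $d>4$ and sufficiently large $R$, the critical $n(t)$ converges to a finite positive limit \cite{HS}. The critical bond probability is below one, so Eq.~(\ref{eq:rule}) holds. Hence, at this critical point,
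\begin{equation}
\frac1T\sum_{t=1}^T\Ip(t|s)\asymp1 ,
\label{eq:highd}
\end{equation}
and predictive information cannot tend to infinity. Critical directed percolation on the binary tree has $n(t)=1$, and one might expect it to behave in the same way. However, the elementary calculation in Appendix~B gives
\begin{equation}
\Ip(t|s)=(4\log2)\,\log\frac{t+s}{s}+O(1),
\label{eq:tree}
\end{equation}
uniformly in $t,s\ge1$. This is the dependence on the age and the gap reported in Ref.~\cite{TN}.

\section{Discussion}

For the automata studied here, our results confirm one part of the proposal of Ref.~\cite{TN}. Predictive information per site is an order parameter: it vanishes in exactly those translation invariant steady states that have no activity. Its critical behavior, however, is that of the activity. A logarithmic divergence is not a general signature of these transitions. Equations~(\ref{eq:highd}) and (\ref{eq:tree}) also show that the tree gives the wrong answer for predictive information in high dimensions, where it gives the right one for $n(t)$.

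Theorem~\ref{th:steady} has a simple physical reading. In a time $1/\delta$, a signal can reach of order $\delta^{-d}$ sites. The leading term in Eq.~(\ref{eq:steady}) is the entropy of one position in this volume. A self-sustaining population cannot carry more per active site, however dilute it is and however elaborate its local rule.

Neither bound survives without spontaneous death. The rule that changes nothing preserves a Bernoulli state, which has $\ip\ge\rho\log(1/\rho)$. It also preserves a constant active state, which has $\rho=1$ and $\ip=0$. Models in which particles disappear only in pairs, or are conserved, lie outside our class as well.

Two limitations remain. First, the upper bound in Theorem~\ref{th:aging} is summed over ages, and we have not proved it at each individual age. Second, the proof uses a strict light cone, so it does not directly cover continuous-time systems such as the contact process.

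\appendix

\section{Constructing a rule that attains the bound}

The rule has two parts. A sparse scaffold sustains itself, and it emits particles that travel to random sites and stay there. These particles make up most of the activity and supply the entropy. In this appendix, $c$ and $C$ are positive constants that depend only on $d$, and $\delta$ is small. Put
\[
J=\lceil\log(1/\delta)\rceil,\qquad \ell=\lfloor1/(J\delta)\rfloor,\qquad \mu=J\ell^{-d}.
\]
A letter is a subset of the $d+5$ species $\mathsf A_0,\dots,\mathsf A_3,\mathsf B_1,\dots,\mathsf B_{d+1}$. Equal particles on one site merge. Let $e_1,\dots,e_d$ be the unit vectors. Each time step has four stages.
\begin{enumerate}
\item Every $\mathsf A_a$ moves by $ae_1$, every $\mathsf B_i$ with $i\le d$ moves by $e_i$, and $\mathsf B_{d+1}$ stays in place.
\item Every $\mathsf B_i$ that has just moved turns into $\mathsf B_{i+1}$ with probability $1/\ell$. There is an independent coin for each site, time and $i$, and a particle changes at most once per step.
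\item A site that holds both $\mathsf A_a$ and $\mathsf A_{a+1}$ for some $a$ \emph{fires}: it acquires $\mathsf A_0,\dots,\mathsf A_3$ and $\mathsf B_1$.
\item Every site is emptied independently with probability $\delta$.
\end{enumerate}
This is a rule of range $3$ that obeys Eq.~(\ref{eq:rule}). Initially, we place $\mathsf A_0,\dots,\mathsf A_3,\mathsf B_1$ on each site of $\ell\Z^d$ and leave the other sites empty.

By induction, $\mathsf A_a$ is confined to $\ell\Z^d+ate_1$ at time $t$. Firing is thus possible only at the \emph{nodes} $(\ell z,\ell j)$, with $z\in\Z^d$ and $j\ge0$. Call the node $(z,j)$ \emph{lit} if it fires and is not emptied in the same step. All nodes with $j=0$ count as lit.

Suppose that $(z-e_1,j)$ and $(z,j)$ are lit, and that no emptying occurs on the paths of their eight $\mathsf A$ particles during the next $\ell$ steps. Then the nodes $z$, $z+e_1$ and $z+2e_1$ are lit at $j+1$. One lit pair has thus produced two. The conditions on emptying have probability at least $1-8\ell\delta\ge1-8/J$, and they have a bounded range of dependence on the lattice of nodes. Such a field dominates an independent one whose density tends to one as $J\to\infty$ \cite{LSS}. The survival probability of directed site percolation in the plane also tends to one with its density \cite{Durrett}. Hence, for small $\delta$, every node is lit with probability at least $1/2$.

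Let $Y_t$ be the set of sites that hold $\mathsf B_{d+1}$. We claim that, for $t\ge(J+d)\ell$, all sites $x$, and all finite sets $E$,
\begin{equation}
P(Y_t\supset E)\le(C\mu)^{|E|},\qquad P(x\in Y_t)\ge c\mu,\qquad \rho_{\rm other}(t)\le C\ell^{-d},
\label{eq:claims}
\end{equation}
where $\rho_{\rm other}$ is the spatially averaged density of all other species.

The third claim is the simplest. Each $\mathsf A_a$ has density at most $\ell^{-d}$. A site of $\ell\Z^d$ emits at most one $\mathsf B_1$ every $\ell$ steps, and the mean travel time is at most $d\ell$. On average, at most $d+1$ of its particles are therefore moving.

For the first claim, a particle that settles at $x$ must follow a unique route from its node $(z,j)$. Writing $x-\ell z=(a_1,\dots,a_d)$ with $a_i\ge1$, the coins prescribe this route with probability
\begin{equation}
\prod_{i=1}^d\ell^{-1}(1-1/\ell)^{a_i-1}.
\label{eq:route}
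\end{equation}
The sum of these probabilities over $z$ is at most $(2/\ell)^d$. Further, $x$ must not be emptied between the arrival and the time $t$. For fixed $z$, the probabilities of this event add up over $j$ to at most $[1-(1-\delta)^\ell]^{-1}\le CJ$. Two realized routes that share a coin coincide from then on. Routes to different sites therefore use disjoint coins, and the emptying events at different sites are independent too. A union bound over such families of routes gives the first claim.

For the second claim, choose $z$ with $x-\ell z\in[1,\ell]^d$, and take the $J$ largest values of $j$ with $(j+d)\ell\le t$. Let $G_j$ be the event that $(z,j)$ is lit, the coins prescribe the route to $x$, and the particle meets no emptying up to the time $t$. These three conditions are independent, and $t-j\ell\le(J+d)\ell\le2/\delta$. Equation~(\ref{eq:route}) thus gives $P(G_j)\ge c\ell^{-d}$. Routes with different $j$ use different coins, so $P(G_j\cap G_{j'})\le\ell^{-2d}$. By inclusion and exclusion, $P(x\in Y_t)\ge c\mu-\mu^2$. Since $\mu\to0$, this proves the claim.

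Now average the law of $\eta_t$ over translations modulo $\ell$ and over a growing interval of times, and take a weak limit point. Since the rule has a finite range, the limit is a translation invariant steady state. The inequalities in Eq.~(\ref{eq:claims}) are linear in probabilities of local events, so they hold in this state. Let $\rho_Y$ be the density of $Y$. The last two inequalities give $0<\rho\le(1+C/J)\rho_Y$. The first gives $P(Y\cap\Lambda=E)\le(C\mu)^{|E|}$, and hence
\[
\sigma\ge\rho_Y\log\frac1{C\mu}\ge\big[d\log(1/\delta)-C\log\log(1/\delta)\big]\rho .
\]

It remains to pass from $\sigma$ to $\ip$. In any finite system, only points with an active parent are uncertain, so $S[\eta_{t+1}|\eta_t]\le(2R+1)^dn(t)\log q$. Summing over $s$ steps and passing to densities, we find
\[
\ip(s)\ge\sigma-s(2R+1)^d\rho\log q .
\]
This proves Eq.~(\ref{eq:sharp}).

\section{Calculating predictive information on a tree}

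Start with an active root on the binary tree. At each step, every child of an active vertex becomes active independently with probability $1/2$, and all other vertices become empty. Then $\eta_t$ is supported on generation $t$, and $n(t)=1$. The rule is local, and it obeys Eq.~(\ref{eq:rule}) with $\delta=1/2$.

The survival probability satisfies $\theta_0=1$ and $\theta_{t+1}=\theta_t-\theta_t^2/4$. Thus $1/\theta_{t+1}-1/\theta_t=1/(4-\theta_t)$. This gives first $\theta_t\le4/t$, and then
\[
\theta_t=\frac4t+O\!\left(\frac{\log(t+1)}{t^2}\right).
\]
Let $S_t=S[\eta_t]$, let $\Sigma_t$ be the entropy of $\eta_t$ conditioned on survival, and let $H$ be the binary entropy function. Then $S_t=H(\theta_t)+\theta_t\Sigma_t$. At time $t+1$, the configurations in the two subtrees of the root are independent. Each is nonempty with probability $\theta_t/2$, and in that case it has the law of $\eta_t$ conditioned on survival. Therefore $S_{t+1}=2H(\theta_t/2)+\theta_t\Sigma_t$, and
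\[
S_{t+1}-S_t=2H(\theta_t/2)-H(\theta_t)=\theta_t\log2+O(\theta_t^2).
\]
The active vertices of $\eta_t$ evolve independently in disjoint subtrees, so $S[\eta_{t+s}|\eta_t]=n(t)S_s=S_s$. We conclude that
\[
\Ip(t|s)=S_{t+s}-S_s=\sum_{u=s}^{t+s-1}\left[\frac{4\log2}{u}+O\!\left(\frac{\log(u+1)}{u^2}\right)\right],
\]
which gives Eq.~(\ref{eq:tree}).

\end{document}
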